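# An Exact Cut Condition for Decentralized Stabilization of Continuous-Time Linear Systems under Moving Attacks on Feedback Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper characterizes when a known continuous-time linear time-invariant plant can be stabilized by one deterministic decentralized controller while its feedback links are under attack. At every instant an adversary jams up to $\gamma$ links and falsifies up to $\beta$ links. The attacked links are unknown and may change arbitrarily fast, and the false data may be arbitrarily large. The control stations share a clock and can communicate only through the plant. We require exponential decay at a prescribed rate, with constants independent of the attack. We prove that this is possible if and only if $\sum_i(d_i-\beta)^+>\gamma+\beta$ for every cut that isolates a mode not decaying at that rate, where $d_i$ counts the links crossing the cut into station $i$. The result extends to general families of attack sets, and the closed loop is input-to-state stable with respect to noise. For almost every realization of a structured system, absence of structurally fixed modes after any $\gamma$ link failures therefore yields a single controller that tolerates $\gamma$ moving failures. The controller is nonlinear and periodic, and the construction is an existence proof with no useful bound on gain or bandwidth. We also show that finite-dimensional linear time-varying controllers do not suffice in general.

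**Index Terms**—Resilient systems, decentralized control, fixed modes, jamming, false data injection, structured systems.

## 1. Introduction

In power networks, distribution networks and other large cyber-physical systems, each actuator receives a few measurements over dedicated feedback links. An adversary can silence some of these links and feed false data into others. The actuators are not told which links are affected, and there is no supervisor to redesign the controller after an attack.

Gundeti, Moothedath and Chaporkar [1] studied the resilience of a feedback pattern to the failure of any $\gamma$ links, stressing that the failed links are not known in advance. Their criterion is that no structurally fixed modes (SFMs) appear after any such failure. It guarantees that *for each failure set there is a controller* with arbitrarily placed poles. Operation under attack requires *one controller for all attacks*, including attacks that move between links or inject false data. This paper determines when such a controller exists.

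We consider known continuous-time plants, deterministic controllers, and exponential bounds that are uniform over attacks. The contributions are as follows.

- We give a necessary and sufficient cut condition for stabilization at a prescribed rate under jamming and falsification (Theorem 4.1). The condition is the same for fixed and for arbitrarily moving attack sets. It covers every feedback pattern and all downward closed families of jammed and falsified sets.

- We show that the centralized rule of $2\beta+1$ redundant measurements fails under decentralization. Across every cut, the first $\beta$ links into *each* station count for nothing. A pattern with one link per station can tolerate many failures, but it cannot stabilize an unstable plant against one falsified link (Example 4.2).

- We prove that the criterion of [1] is generically sufficient for a single controller to reach any prescribed rate under $\gamma$ moving failures. For structurally cyclic systems it is also necessary, and we obtain a graph criterion for all $\gamma$ and $\beta$ (Corollary 6.1).

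- We exhibit an open set of second-order plants that satisfy the cut condition, but for which no finite-dimensional linear time-varying controller tolerates one moving failure (Proposition 6.2).

Section 2 formulates the problem and Section 3 collects preliminaries. Section 4 states the characterization and proves necessity. Section 5 constructs the controller. Section 6 treats structured systems and linear controllers, and Section 7 concludes.

### 1.1 Related Work

Without attacks, stabilization by linear time-invariant (LTI) decentralized controllers is governed by fixed modes [2], whose structural version is characterized in [3], [4]. Time-varying controllers can remove some fixed modes by signaling through the plant [5]–[7]. The remaining obstructions are the quotient fixed modes [8]. For $\gamma=\beta=0$, our condition is a subspace form of this classical one.

Resilient fixed modes [9] and the criterion of [1] examine each failure set separately. Reliable control [10] and simultaneous stabilization by periodic controllers [11] seek one controller for finitely many time-invariant configurations. Park and Sahai [12] treat finite families of strongly connected decentralized systems, again with the configuration fixed in time. The denial-of-service results of [13] restrict the frequency and duration of attacks.

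For false data, the closest result is that of Fawzi, Tabuada and Diggavi [14]. They consider a centralized discrete-time controller and a fixed set of $\beta$ attacked sensors. They show that sufficiently fast stabilization, uniform over attacks, requires observability after deleting any $2\beta$ sensors. Continuous-time estimation is treated in [15], and distributed estimation over a separate communication network in [16]. We are not aware of an earlier exact condition for decentralized stabilization under falsification.

Several ingredients of the proof have precedents. Necessity uses an indistinguishability argument, as in [14]. Believing an alarm only when more than $\beta$ links carry it is the idea of certified propagation [17]. General families of attack sets follow [18], and the search through a list of candidate actions recalls universal adaptive control [19]. Moving faults obstruct exact agreement [20], so we use averaging, in the spirit of approximate agreement [21]. Lemma 5.4 uses a standard increment argument, related to the regularity lemma for words [22].

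## 2. Problem Formulation

Consider a plant with $m$ stations and $p$ sensors,
$$
\dot x=Ax+\sum_{i=1}^m B_iu_i+v_0,\qquad y_j=C_jx,\quad j=1,\dots,p,
$$
where $x\in\mathbb R^n$ and $v_0$ is a disturbance. Each $u_i$ and $y_j$ may be a vector. A feedback pattern $\bar K\in\{0,\star\}^{m\times p}$ defines the set of links $E=\{(j,i):\bar K_{ij}=\star\}$. Let $E_i$ be the set of links into station $i$. For $e=(j,i)$, write $C_e=C_j$.

Let $\mathcal J$ and $\mathcal P$ be nonempty families of subsets of $E$, each closed under taking subsets. An *attack* consists of measurable set-valued functions $\Gamma(t),\Phi(t)\subseteq E$ and locally integrable signals $f_e$. Link $e$ delivers
$$
r_e(t)=\begin{cases}
f_e(t), & e\in\Phi(t)\quad\text{(falsified)},\\
0, & e\in\Gamma(t)\setminus\Phi(t)\quad\text{(jammed)},\\
C_ex(t)+v_e(t), & \text{otherwise},
\end{cases} \tag{1}
$$
where $v_e$ is measurement noise. The attack is *admissible* if $\Gamma(t)\in\mathcal J$ and $\Phi(t)\in\mathcal P$ for all $t$. Put
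$$
\mathcal F=\{\Gamma\cup\Phi:\Gamma\in\mathcal J,\ \Phi\in\mathcal P\}.
$$
In the *$(\gamma,\beta)$ model*, $\mathcal J$ and $\mathcal P$ consist of all sets of at most $\gamma$ and at most $\beta$ links, respectively. Other choices describe attacks on whole sensors or separate budgets for different stations.

A *controller* assigns to each station $i$ a deterministic causal map from $(r_e)_{e\in E_i}$ to $u_i$. The maps may be nonlinear and time-varying, and may have arbitrary memory. We assume only that the closed loop has a solution on $[0,\infty)$ for every initial state, bounded noise and attack, admissible or not.

**Definition 2.1.** Let $\alpha\ge0$. A controller *stabilizes at rate $\alpha$* if there are $c>0$ and $\alpha'>\alpha$ such that every solution under every admissible attack satisfies
$$
\|x(t)\|\le c\,e^{-\alpha't}\|x(0)\|+c\,\nu,\qquad t\ge0, \tag{2}
$$
whenever $v_0$ and all $v_e$ are bounded in norm by $\nu$.

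Since (2) holds for all attack signals, it also covers an adversary who knows the state and the controller. Uniformity of $c$ is essential to the definition: it prevents the adversary from causing large excursions before the state converges.

**Problem 2.2 (Resilient stabilization problem).** Given the plant, $\bar K$, $\mathcal J$, $\mathcal P$ and $\alpha$, determine whether some controller stabilizes at rate $\alpha$.

## 3. Notations, Preliminaries and Existing Results

Norms are Euclidean, $s^+=\max\{s,0\}$, and a maximum over the empty set is $0$. Let $R_i$ be the controllable subspace of $(A,B_i)$ and $N_j$ the unobservable subspace of $(C_j,A)$. For a set $I$ of stations and a set $J$ of sensors, put
$$
R_I=\sum_{i\in I}R_i,\qquad N_J=\bigcap_{j\in J}N_j,
$$
with $R_\emptyset=\{0\}$ and $N_\emptyset=\mathbb R^n$. All these subspaces are $A$-invariant.

**Definition 3.1.** A pair $(I,J)$ is an *$\alpha$-cut* if $R_I\subseteq N_J$ and the map induced by $A$ on $N_J/R_I$ has an eigenvalue with real part at least $-\alpha$. For $i\notin I$, the links *crossing the cut into $i$* are
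$$
D_i(J)=\{(j,i)\in E: j\notin J\}.
$$

The modes of $N_J/R_I$ cannot be moved by the stations in $I$ or seen by the sensors in $J$. Moreover, the stations in $I$ cannot signal to the sensors in $J$.

A structured system specifies only the zero patterns of $A,B,C$ and has scalar inputs and outputs. Its open-loop digraph has a vertex for each state, input and output, and an edge for each free entry. The closed-loop digraph also contains the links. The system is *structurally cyclic* if disjoint cycles of the state digraph cover all states. Following [1], we call $\bar K$ *$\gamma$-resilient* if there are no SFMs after the deletion of any $\gamma$ or fewer links.

**Proposition 3.2** ([3], [4]). *A structured system has no SFMs if and only if (a) each state lies in a strongly connected component of the closed-loop digraph that contains a link, and (b) disjoint cycles of that digraph cover all states. In that case, almost every realization has no eigenvalue common to all matrices $A+BKC$ with $K$ of pattern $\bar K$.*

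**Proposition 3.3** ([23]). *If a structured system is structurally cyclic and every state is reachable from an input, then almost every realization is controllable.*

We also need an elementary fact about analytic functions.

**Lemma 3.4.** *Let $Y$ be a linear map from a finite-dimensional space to vector-valued real-analytic functions on $\mathbb R$. Let $s$ be a seminorm that vanishes on $\ker Y$, and let $0<\varepsilon\le H$. There is $\chi$ such that*
$$
s(\pi)\le\chi\int_\Omega\|Y(\pi)(t)\|\,dt
$$
*for all $\pi$ and all measurable $\Omega\subseteq[0,H]$ of measure at least $\varepsilon$.*

*Proof.* Passing to a quotient, assume that $Y$ is injective. The infimum of the integral over all such $\Omega$ is a continuous, positively homogeneous function of $\pi$. For $\pi\ne0$, the function $Y(\pi)$ has finitely many zeros in $[0,H]$. Its norm is therefore bounded below outside a set of measure $\varepsilon/2$, and the infimum is positive. Compactness of the unit sphere completes the proof. ∎

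## 4. Characterization of Resilient Stabilizability

**Theorem 4.1.** *For the continuous-time system of Section 2 and any $\alpha\ge0$, the following are equivalent.*

1. *Some controller stabilizes at rate $\alpha$.*
2. *Some controller satisfies (2), with some $c$ and $\alpha'>\alpha$, for $\nu=0$ and all admissible attacks with constant $\Gamma$ and $\Phi$.*
3. *For every $\alpha$-cut $(I,J)$ and every $F\in\mathcal F$, there is a station $i\notin I$ with $D_i(J)\setminus F\notin\mathcal P$.*

*When these hold, the controller can be chosen periodic, with inputs that also satisfy a bound of the form (2). In the $(\gamma,\beta)$ model, condition 3 says that*
$$
\sum_{i\notin I}\bigl(|D_i(J)|-\beta\bigr)^+>\gamma+\beta \tag{3}
$$
*for every $\alpha$-cut $(I,J)$.*

*Proof.* The left side of (3) is the least number of links whose removal leaves at most $\beta$ links in each $D_i(J)$. This proves the last statement. The implication $1\Rightarrow2$ is immediate, and $3\Rightarrow1$ is proved in Section 5.

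**Proof of $2\Rightarrow3$.** Suppose that $(I,J)$ and $F$ violate condition 3. Write $F=\Gamma\cup\Phi$ with $\Gamma\in\mathcal J$ and $\Phi\in\mathcal P$ disjoint. In every experiment below, $\nu=0$ and $\Gamma$ is jammed at all times.

Let $u_i^0$ be the response of station $i$ to identically zero signals. Start at $x(0)=0$ and falsify nothing. By (2), $x\equiv0$, so $\sum_iB_iu_i^0=0$ almost everywhere.

Next, fix $i\notin I$. Start at $x(0)=0$ and place arbitrary signals on $D_i(J)\setminus F$, which is an admissible attack. Again $x\equiv0$, and every other station receives zero. Hence, almost everywhere,
$$
B_iu_i=B_iu_i^0\quad\text{whenever station $i$ receives zero outside }D_i(J)\setminus F. \tag{4}
$$

Now take $x(0)\in N_J$. Falsify with the value zero all links of $\Phi$, and all unjammed links into stations outside $I$. This attack may be inadmissible, but the loop has a solution $x$. Its forcing term equals
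$$
\sum_{i\in I}B_i(u_i-u_i^0)\in R_I.
$$
Therefore $x(t)\in e^{At}x(0)+R_I\subseteq N_J$.

Finally, consider the admissible attack that jams $\Gamma$ and falsifies only $\Phi$, with the value zero. Along the same trajectory $x$, the stations in $I$ receive the same signals as before. Every sensor in $J$ reads zero, so each station outside $I$ satisfies the hypothesis of (4). Thus $x$ is also a solution under this admissible attack.

Modulo $R_I$, this solution evolves freely. Since $(I,J)$ is an $\alpha$-cut, for a suitable $x(0)\in N_J$ it is not $O(e^{-\alpha't})$ for any $\alpha'>\alpha$. This contradicts statement 2. ∎

The jammed set is the same in all these experiments. Condition 3 therefore remains necessary even if the stations are told which links are jammed.

For a single station, (3) says that every mode with real part at least $-\alpha$ is controllable and remains observable after deleting any $\gamma+2\beta$ links. With several stations, the distribution of the links matters.

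**Example 4.2.** Let $\dot x=x+\sum_iu_i$, let every sensor measure $x$, and let station $i$ have $d_i$ links. The only cut is $(\emptyset,\emptyset)$. Stabilization against $\gamma$ jammed links requires $\sum_id_i>\gamma$. Stabilization against one falsified link requires $\sum_i(d_i-1)^+\ge2$.

One station with three links meets the latter condition. So do two stations with two links each, although neither can resolve a disagreement between its links. No number of stations with one link each meets it.

## 5. Construction of the Controller

Assume condition 3 of Theorem 4.1. Let $X$ be the real spectral subspace of $A$ for the eigenvalues with real part at least $-\alpha$, and let $P$ be the spectral projection onto $X$. If $X=\{0\}$, zero input suffices, so assume otherwise.

Since $P$ is a polynomial in $A$, it preserves every $A$-invariant subspace. Put $X_i=R_i\cap X$ and $X_I=\sum_{i\in I}X_i=R_I\cap X$.

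In each period, the stations will find vectors $w_i\in X_i$ whose sum nearly cancels $z=Px(0)$, where time is measured from the start of the period. We first solve this task in an abstract model of rounds. We then allow the attacked set to move, and finally implement the rounds on the plant.

### 5.1 Rounds and Guarding Sets

For $e=(j,i)$, write $N_e=N_j$ and $|z|_e=\operatorname{dist}(z,N_e)$. Link $e$ *hears* station $h$ if $R_h\not\subseteq N_e$.

Fix a hidden vector $z\in X$ and an error level $\eta\ge0$. In a *round*, each station $h$ posts a pair $(w_h,a_h)\in X_h\times[0,\infty)$, consisting of a proposed correction and an alarm level. Define the residual and the strength of link $e$ by
$$
\hat z=z+\sum_hw_h,\qquad s_e=\max\Bigl\{|\hat z|_e,\ \max_{h:\,e\text{ hears }h}|a_h|\Bigr\}. \tag{5}
$$
Each station $i$ then obtains a *reading* $\rho_i\ge0$. Readings are adversarial, but always satisfy
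$$
\rho_i\le\max\{\|\hat z\|,\max_ha_h\}+\eta. \tag{6}
$$
The round is *$F$-complete* if, in addition,
$$
\{e\in E_i\setminus F:s_e>\rho_i+\eta\}\in\mathcal P\quad\text{for every }i. \tag{7}
$$
A *protocol* has a fixed number of rounds. Each station's posts and final output depend only on its own earlier readings. In particular, the stations do not know $z$, $\eta$ or $F$.

By finite dimensionality, there is $\kappa\ge1$ with the following two properties.

- For all $z\in X$ and all $J$, $\operatorname{dist}(z,N_J\cap X)\le\kappa\max_{j\in J}\operatorname{dist}(z,N_j)$.
- For all $I$, each $z\in X_I$ can be written as $\sum_{i\in I}z_i$ with $z_i\in X_i$ and $\|z_i\|\le\kappa\|z\|$.

Fix $F\in\mathcal F$. A set $I$ of stations *guards $z\in X$ at level $\lambda\ge0$* if, for every $i\notin I$,
$$
\{e\in E_i\setminus F:\ e\text{ hears a station of }I,\text{ or }|z|_e>\lambda\}\in\mathcal P. \tag{8}
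$$

**Lemma 5.1.** *Suppose that $I$ guards $z$ at level $\lambda$. Then $\operatorname{dist}(z,X_I)\le\kappa\lambda$. Moreover, $I$ guards every vector in $z+X_I$ at every level $\lambda'\ge\lambda$.*

*Proof.* Let $J=\{j:R_I\subseteq N_j,\ \operatorname{dist}(z,N_j)\le\lambda\}$. Then $R_I\subseteq N_J$, and the set in (8) is exactly $D_i(J)\setminus F$. By condition 3, $(I,J)$ is not an $\alpha$-cut. Hence $N_J\cap X=X_I$, and the distance bound follows from the choice of $\kappa$.

If $e$ hears no station of $I$, then adding an element of $X_I$ to $z$ does not change $|z|_e$. This proves the second assertion. ∎

### 5.2 Algorithm and Results for a Common Attacked Set

The stations try a list of corrections. A station that detects no residual freezes its correction and leaves the search. By Lemma 5.1, the others can still cancel what remains, provided that they guard it. An alarm arriving just before a decision could destroy this property. We handle that possibility by averaging over the time of the decision.

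Define constants, depending only on $m$ and $\kappa$, by
$$
\begin{aligned}
&b_0=0, && b_k=\kappa(1+mb_{k-1}), && \delta=mb_m,\\
&c_0=1, && c_k=\kappa(c_{k-1}+\delta+1)+m+\delta+1, && c_*=\kappa(c_m+\delta+1)+\delta,
\end{aligned}
$$
for $k=1,\dots,m$. Let $Q\ge2$ and $L\ge1$ be integers to be chosen later, and put $\Lambda=2^Q$. Let $G_i^k$ be a finite subset of the ball $\{g\in X_i:\|g\|\le b_k\Lambda\}$ that is within distance $1$ of every point of this ball.

For an *offset* $o\in\{0,\dots,Q-1\}$, let $\mathcal T_o=\{2^o\Lambda^l:l\in\mathbb Z\}$. For $\rho>0$, let $[\rho]_o$ be the largest element of $\mathcal T_o$ strictly below $\rho$, and put $[0]_o=0$.

Algorithm 1 takes an offset and a sequence of *cutoffs* in $\{1,\dots,L\}$, common to all stations. We will enumerate these choices in Proposition 5.3.

> **Algorithm 1: Search performed by station $i$**
>
> 1. Set $\tau_i=0$. In each of $L$ rounds, post $(0,2\tau_i)$ and then replace $\tau_i$ by $\max\{\tau_i,[\rho_i]_o\}$.
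> 2. Take the next cutoff $\ell$. Restore $\tau_i$ to its value after round $\ell$. Set $w_i=0$ and become *active*.
> 3. For each stage $k=1,\dots,m$, go through the tuples $(g_1,\dots,g_m)\in G_1^k\times\dots\times G_m^k$ in a fixed order. For each tuple, perform the following *trial*.
>    - (a) If active, set $w_i=\tau_ig_i$. Start the trial unalarmed.
>    - (b) In each of $L$ rounds, post $(w_i,2c_k\tau_i)$ if alarmed and $(w_i,0)$ otherwise. An active station becomes alarmed, for the rest of the trial, upon reading $\rho_i>c_k\tau_i$.
>    - (c) Take the next cutoff $\ell$. If not alarmed by the end of round $\ell$, become permanently inactive.
> 4. Output $w_i$.

Put $\sigma=\|z\|/\Lambda+2\eta$. If $\sigma=0$, then all readings, posts and outputs are zero. Otherwise, let $\tau$ be the least element of $\mathcal T_o$ with $\tau\ge\sigma$. Then
$$
\eta\le\tau/2,\qquad \|z\|+\eta\le\Lambda\tau,\qquad 2\tau+\eta\le\Lambda\tau. \tag{9}
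$$

Call station $i$ *major* if $\tau_i=\tau$. A cutoff $\ell$ in Step 2 is *good* if round $\ell$ created no new major station. A cutoff in Step 3 is *good* if round $\ell$ of the trial alarmed no new major station. In either case, at most $m$ of the $L$ possible cutoffs are not good.

**Lemma 5.2.** *Let $\sigma>0$. In every run of Algorithm 1,*
$$
\tau_i\le\tau,\qquad \|w_i\|\le b_m\Lambda\tau,\qquad a_i\le2c_m\tau.
$$
*If all rounds are $F$-complete for one $F\in\mathcal F$ and all cutoffs are good, then the outputs satisfy $\|z+\sum_iw_i\|\le c_*\tau$.*

*Proof.* By (6), (9) and induction, all readings in Step 1 are at most $\Lambda\tau$, and all $\tau_i$ are at most $\tau$. The first assertion follows.

Now assume $F$-completeness and good cutoffs. Let $I_0$ be the set of major stations after Step 2, and put
$$
\tilde z=z+\sum_{i\in I_0}w_i.
$$
Every other station has $\tau_i\le\tau/\Lambda$. Consequently $\|\hat z-\tilde z\|\le\delta\tau$, and in stage $k$ these other stations post alarm levels of at most $c_k\tau/2$.

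**Step 1: $I_0$ guards $z$ at level $2\tau$.** In the round selected by the first cutoff, every station of $I_0$ posts alarm level $2\tau$, and every other station reads at most $\tau$. A link that hears $I_0$, or has $|z|_e>2\tau$, has strength at least $2\tau>\tau+\eta$. Thus (7) gives (8).

**Step 2: after each trial of stage $k$, the active major stations guard $\tilde z$ at level $(c_k+\delta+1)\tau$.** Let $I$ be the set of active major stations before the trial. By Step 1 or by induction, $I$ guards $\tilde z$ at this level. Part (a) of the trial changes $\tilde z$ by an element of $X_I$, so Lemma 5.1 preserves this property.

Let $I'\subseteq I$ be the major stations that remain active after the trial. For $i\notin I$, property (8) for $I'$ follows from property (8) for $I$.

For $i\in I\setminus I'$, consider the round selected by the cutoff. Station $i$ reads at most $c_k\tau$. Since the cutoff is good, every station of $I'$ posts alarm level $2c_k\tau$ in that round. A link that hears $I'$ therefore has strength greater than $c_k\tau+\eta$. So does a link with $|\tilde z|_e>(c_k+\delta+1)\tau$, because $\|\hat z-\tilde z\|\le\delta\tau$. Now (7) gives (8) for $I'$.

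**Step 3: in each stage, some active major station becomes inactive, if any remain.** Let $I\ne\emptyset$ be the set of active major stations at the start of stage $k$. Suppose that all of them stay active throughout the stage. The vector
$$
z'=z+\sum_{i\in I_0\setminus I}w_i
$$
is then constant during the stage, and $\|z'\|\le(1+mb_{k-1})\Lambda\tau$. By Steps 1 and 2 and Lemma 5.1,
$$
\operatorname{dist}(z',X_I)\le\kappa(c_{k-1}+\delta+1)\tau.
$$

Write the negative of the orthogonal projection of $z'$ onto $X_I$ as $\sum_{i\in I}z_i$, with $z_i\in X_i$ and $\|z_i\|\le b_k\Lambda\tau$. Some trial of the stage has $\|\tau g_i-z_i\|\le\tau$ for all $i\in I$. In that trial,
$$
\|\hat z\|\le\bigl(\kappa(c_{k-1}+\delta+1)+m+\delta\bigr)\tau=(c_k-1)\tau.
$$
As long as no major station is alarmed, (6) bounds every reading by
$$
\max\{(c_k-1)\tau,\ c_k\tau/2\}+\eta\le c_k\tau.
$$
Hence no major station is alarmed in this trial, and all of $I$ becomes inactive. This is a contradiction.

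After $m$ stages, no major station is active. The empty set therefore guards $\tilde z$ at level $(c_m+\delta+1)\tau$. Lemma 5.1 gives $\|\tilde z\|\le\kappa(c_m+\delta+1)\tau$, and hence $\|\hat z\|\le c_*\tau$. ∎

**Proposition 5.3.** *For every $\theta>0$, there are a protocol and a constant $\chi$ with the following properties.*

1. *In every run, all posts and outputs have norm at most $\chi(\|z\|+\eta)$.*
2. *If all rounds are $F$-complete for one $F\in\mathcal F$, then the outputs satisfy $\|z+\sum_iw_i\|\le\theta\|z\|+\chi\eta$.*

*Proof.* The case $\sigma=0$ is trivial. Choose $Q\ge2$ with $2(c_*+1)/Q\le\theta$. Let $N$ be the number of cutoffs used by Algorithm 1. It depends on $Q$ but not on $L$. Choose $L\ge mN(1+\delta)\Lambda$.

For each offset, form a tree of depth $N$ in which every internal node has $L$ children. An internal node represents one batch of $L$ rounds of Algorithm 1, and its children represent the cutoffs that can follow that batch.

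The protocol executes every internal node once, in a fixed order with parents before children. At each node, a station uses the local variables determined by the path from the root. Every root-to-leaf path is thus a run of Algorithm 1. Each station outputs the average of its outputs over all leaves and all offsets.

Property 1 follows from Lemma 5.2 and $\tau<\Lambda\sigma=\|z\|+2\Lambda\eta$.

For property 2, fix an offset and write $\tau^{(o)}$ for its value of $\tau$. Whatever the readings, each internal node has at most $m$ children with a cutoff that is not good. Thus at most a fraction $mN/L$ of the leaves have such a cutoff on their path.

These leaves have residual norm at most $(1+\delta)\Lambda\tau^{(o)}$, and all other leaves have residual norm at most $c_*\tau^{(o)}$. The average residual for this offset therefore has norm at most $(c_*+1)\tau^{(o)}$.

The numbers $\tau^{(o)}$ are distinct powers of two below $\Lambda\sigma$, so their sum is less than $2\Lambda\sigma$. Averaging over the offsets gives
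$$
\Bigl\|z+\sum_iw_i\Bigr\|\le\frac{c_*+1}{Q}\bigl(2\|z\|+4\Lambda\eta\bigr),
$$
which proves property 2. ∎

### 5.3 Algorithm and Results for Moving Attacked Sets

Proposition 5.3 needs one set $F$ that works for all its rounds. An adversary can deny this at a chosen time scale, but not at most time scales simultaneously.

A *block with $S$ channels* consists of $S$ simultaneous rounds. They have separate posts and readings, but the same $z$ and $\eta$. Each block has a *color* $F\in\mathcal F$, unknown to the stations, for which all $S$ of its rounds are $F$-complete. The colors of successive blocks are arbitrary.

**Lemma 5.4.** *For every $\theta>0$, there are $S$, $\chi'$ and a procedure using a fixed number of blocks with $S$ channels with the following properties. All posts and outputs have norm at most $\chi'(\|z\|+\eta)$. For every sequence of colors, the outputs $\bar w_i\in X_i$ satisfy*
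$$
\Bigl\|z+\sum_i\bar w_i\Bigr\|\le2\theta\|z\|+\chi'\eta .
$$

*Proof.* Let the protocol of Proposition 5.3 have $M$ rounds, and use $M^S$ blocks. For $q=0,\dots,S$, partition the blocks into consecutive *$q$-windows* of $M^q$ blocks.

For $q\ge1$, run a fresh copy of the protocol on channel $q$ in each $q$-window. Each of the window's $M$ constituent $(q-1)$-windows simulates one round. A station repeats its post throughout that $(q-1)$-window and uses the maximum of its readings. The simulated round satisfies (6), and it is $F$-complete for every color $F$ occurring in it.

Call a $q$-window *steady* if every color occurring in it occurs in all $M$ of its $(q-1)$-windows. In a steady window, property 2 of Proposition 5.3 applies.

Let $\varphi_q(F)$ be the fraction of $q$-windows containing color $F$. Then
$$
0\le\varphi_0(F)\le\dots\le\varphi_S(F)\le1.
$$
The fraction of $q$-windows that contain $F$ but have a $(q-1)$-window without $F$ is at most $M(\varphi_q(F)-\varphi_{q-1}(F))$. Sum over $F$ and average over $q=1,\dots,S$. The sum telescopes, so the average fraction of unsteady windows is at most $M|\mathcal F|/S$.

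Let $\bar w_i$ be the output of station $i$, averaged first over the $q$-windows and then over $q$. Using property 1 of Proposition 5.3 on the unsteady windows, we obtain
$$
\Bigl\|z+\sum_i\bar w_i\Bigr\|\le\theta\|z\|+\chi\eta+\frac{M|\mathcal F|}{S}(1+m\chi)(\|z\|+\eta).
$$
Choose $S\ge M|\mathcal F|(1+m\chi)/\theta$. ∎

### 5.4 Implementation on the Plant

We now realize the blocks within the period $[0,1]$, with $z=Px(0)$. Divide the period into $M^S+1$ intervals of length $2H$. The first $M^S$ intervals carry the blocks, and the last is reserved for the correction.

**Posting.** Choose an input vector $\hat u_h$ for each station $h$ such that the rational function $C_e(\omega\mathrm{Id}-A)^{-1}B_h\hat u_h$ is nonzero whenever $e$ hears $h$. Only finitely many proper subspaces must be avoided.

In a given block, let $\xi_h=(\xi_{hl})_l$ be the coordinates of the $S$ posts of station $h$, viewed as an element of $(X_h\times\mathbb R)^S$. Fix real numbers $\omega_{hl}$, distinct over all pairs $(h,l)$. Choose them to be neither eigenvalues of $A$ nor zeros of the nonzero rational functions above.

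If the block starts at $t_b$, station $h$ applies
$$
u_h(t_b+t)=\hat u_h\sum_l\xi_{hl}e^{\omega_{hl}t},\qquad 0\le t<H.
$$
In the second half of the block, it applies an input, linear in $\xi_h$, that returns its own contribution to the state to zero. This is possible because that contribution lies in $R_h$.

Put $\pi=(x(0),\xi_1,\dots,\xi_m)$. All earlier blocks have been undone. Hence, during the first half of the block, a link that is unattacked at time $t_b+t$ delivers
$$
r_e(t_b+t)=Y_e(\pi)(t)+\text{an error of norm at most }\chi_1\nu. \tag{10}
$$
Here $Y_e(\pi)$ is analytic in $t$ and linear in $\pi$, and $\chi_1$ is a constant.

For a fixed channel, (5) defines a seminorm $s_e(\pi)$. We claim that it vanishes on $\ker Y_e$. Indeed, for some vector $x'$,
$$
Y_e(\pi)(t)=C_ee^{At}x'+\sum_{h,l}\xi_{hl}e^{\omega_{hl}t}\,C_e(\omega_{hl}\mathrm{Id}-A)^{-1}B_h\hat u_h .
$$
If this function vanishes, linear independence of exponentials gives $\xi_h=0$ for every station heard by $e$. The remaining stations do not affect this output, so $x(0)\in N_e$ and hence $z\in N_e$. Their corrections also lie in $N_e$. Therefore $s_e(\pi)=0$.

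Apply Lemma 3.4 with $\varepsilon=H/(2|\mathcal F||\mathcal P|)$. Let $\chi_2$ be a constant that works for all links, channels and blocks, and put $\eta=\chi_1\chi_2H\nu$.

**Reading.** For a candidate parameter $\pi'$, station $i$ forms the mismatch
$$
\Delta_i(\pi',t)=\min_{\Phi\in\mathcal P}\ \max_{e\in E_i\setminus\Phi}\ \min\bigl\{\|r_e(t_b+t)\|,\ \|r_e(t_b+t)-Y_e(\pi')(t)\|\bigr\}.
$$
Its reading on the given channel is
$$
\rho_i=\inf_{\pi'}\Bigl[\max_{e\in E_i}s_e(\pi')+\chi_2\int_0^H\Delta_i(\pi',t)\,dt\Bigr]. \tag{11}
$$

**Lemma 5.5.** *Under every admissible attack, the readings (11) satisfy (6). In each block, there is one $F\in\mathcal F$ for which they satisfy (7) on all channels.*

*Proof.* Take $\pi'=\pi$ and, at each time, take $\Phi$ to be the falsified set. Every remaining link delivers either zero or the signal (10). Thus $\Delta_i(\pi,t)\le\chi_1\nu$, which proves (6).

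Some $F\in\mathcal F$ equals $\Gamma(t_b+t)\cup\Phi(t_b+t)$ on a subset of $[0,H)$ of measure at least $H/|\mathcal F|$. Use this $F$ as the color of the block.

Fix a station, a channel and a candidate $\pi'$, and let $V$ be the value of the bracket in (11). On a further subset $\Omega$ of measure at least $2\varepsilon$, one set $\Phi\in\mathcal P$ attains the minimum defining $\Delta_i$. For $e\in E_i\setminus(F\cup\Phi)$ and $t\in\Omega$, equation (10) gives
$$
\min\bigl\{\|Y_e(\pi)(t)\|,\ \|Y_e(\pi-\pi')(t)\|\bigr\}\le\Delta_i(\pi',t)+\chi_1\nu .
$$
One of the two terms attains this minimum on a set of measure at least $\varepsilon$. By Lemma 3.4, either $s_e(\pi)$ or $s_e(\pi-\pi')$ is at most $\chi_2\int_0^H\Delta_i\,dt+\eta$. In both cases, the triangle inequality gives $s_e(\pi)\le V+\eta$. Hence
$$
\{e\in E_i\setminus F:s_e(\pi)>V+\eta\}\subseteq\Phi .
$$
There are finitely many links, so choosing $V$ sufficiently close to $\rho_i$ proves (7). ∎

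**Proof of $3\Rightarrow1$ in Theorem 4.1.** Choose $\theta$ with $2\theta\|e^A\|\le e^{-\alpha-1}$. Run the procedure of Lemma 5.4 on the blocks just constructed.

In the last interval, station $i$ applies an input, linear in $\bar w_i$, whose contribution to $x(1)$ is $e^A\bar w_i\in R_i$. The stations then erase their memories and repeat. The inputs in each interval depend only on signals received in earlier intervals, so the closed loop has a unique solution under every attack.

Under an admissible attack,
$$
x(1)=e^A\Bigl(x(0)+\sum_i\bar w_i\Bigr)+O(\nu),
$$
where the implied constants, here and below, do not depend on the attack. Since $\bar w_i\in X$, Lemmas 5.4 and 5.5 give
$$
\begin{aligned}
\|Px(1)\|&\le e^{-\alpha-1}\|Px(0)\|+O(\nu),\\
(\mathrm{Id}-P)x(1)&=e^A(\mathrm{Id}-P)x(0)+O(\nu).
\end{aligned}
$$
The eigenvalues of $A$ on $\ker P$ have real parts less than $-\alpha$. Iteration therefore gives (2) at integer times.

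Within a period, the bounds on posts and outputs show that the state and the inputs are $O(\|x(0)\|+\nu)$. Thus (2) holds at all times, for both the state and the inputs. ∎

## 6. Results for Structured Systems and Linear Controllers

### 6.1 Structured Systems

Call a realization *fully stabilizable* in an attack model if, for every $\alpha\ge0$, some controller stabilizes it at rate $\alpha$.

**Corollary 6.1.** *Consider a structured closed-loop system $(\bar A,\bar B,\bar C,\bar K)$.*

1. *If $\bar K$ is $\gamma$-resilient, then almost every realization is fully stabilizable in the $(\gamma,0)$ model.*
2. *If the system is structurally cyclic and $\bar K$ is not $\gamma$-resilient, then no realization is fully stabilizable in that model.*
3. *Suppose that the system is structurally cyclic. For almost every realization, full stabilizability in the $(\gamma,\beta)$ model is equivalent to (3) holding for all pairs $(I,J)$ with these two properties: the open-loop digraph has no path from $I$ to $J$, and some state in it is neither reachable from $I$ nor has a path to $J$.*

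*Proof.* **(1)** By Proposition 3.2, almost every realization has no fixed mode after any deletion of at most $\gamma$ links. Suppose that such a realization has an $\alpha$-cut $(I,J)$ with at most $\gamma$ crossing links. After these links are deleted, every permitted gain satisfies $BKC\,N_J\subseteq R_I$. The eigenvalues of $A$ on $N_J/R_I$ are then fixed modes, a contradiction. Hence (3) holds for every $\alpha$.

**(2)** Condition (b) of Proposition 3.2 holds without any links. Thus, after some deletion of at most $\gamma$ links, a state $x_k$ violates condition (a). Let $Z$ be the set of vertices reachable from $x_k$, including itself, in the remaining closed-loop digraph. Let $J$ be the outputs outside $Z$, and let $I$ be the inputs in $Z$ that cannot reach $x_k$.

In every realization, $N_J$ contains the coordinate subspace of the states in $Z$. The subspace $R_I$ lies in the coordinate subspace of the states in $Z\setminus\{x_k\}$. Hence $(I,J)$ is an $\alpha$-cut for large $\alpha$.

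An undeleted crossing link would lie on a closed walk through $x_k$, which is impossible. So there are at most $\gamma$ crossing links, and (3) fails.

**(3)** The states reachable from $I$ form a union of strongly connected components, so disjoint cycles cover them. By Proposition 3.3, $R_I$ is generically their coordinate subspace. Dually, $N_J$ is generically the coordinate subspace of the states with no path to $J$. The stated pairs are therefore exactly those with $R_I\subsetneq N_J$. Apply Theorem 4.1. ∎

### 6.2 Limitations of Linear Controllers

**Proposition 6.2.** *Consider a second-order plant with one station and two links, carrying $y_1=x_1$ and $y_2=x_2$. Suppose that $(A,B_1)$ is controllable and*
$$
a_{11}>2|a_{21}|>0,\qquad a_{22}>2|a_{12}|>0.
$$
*The plant is fully stabilizable in the $(1,0)$ model. However, no finite-dimensional linear time-varying controller with locally bounded coefficients and zero initial state satisfies (2) in that model, even for $\nu=0$.*

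*Proof.* Each sensor alone makes the plant observable. The only cut is therefore $(\emptyset,\emptyset)$, which has two crossing links. This proves the first assertion.

Fix a linear controller and a time $T>0$. Solve the adjoint equation of the closed loop backward from $T$, starting from the covector that selects $x_1$. Denote the plant coordinates of the solution by $\psi_1,\psi_2$.

While link $j$ is jammed, the controller does not see $x_j$. Writing $j'$ for the other index and $s=T-t$, we then have
$$
\frac{d\psi_j}{ds}=a_{jj}\psi_j+a_{j'j}\psi_{j'}.
$$
Construct the attack backward as well. Start by jamming link 1. Whenever $|\psi_{j'}|$ reaches $2|\psi_j|$, switch the jamming from $j$ to $j'$.

Between switches, the magnitude of the jammed coordinate grows at exponential rate at least
$$
\mu=\min\{a_{11}-2|a_{21}|,\ a_{22}-2|a_{12}|\}>0.
$$
At each switch it doubles. The adjoint is bounded on $[0,T]$ uniformly over attacks, so there are finitely many switches.

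At $t=0$, one of the plant coordinates of the adjoint has magnitude at least $e^{\mu T}$. The corresponding unit initial state gives $|x_1(T)|\ge e^{\mu T}$. Since $T$ is arbitrary, (2) fails. ∎

**Remark 6.3.** Theorem 4.1 is specific to continuous time. Let $x(t+1)=2(x_2(t),x_1(t))^\top+(1,0)^\top u(t)$, with the same two links. This plant is controllable, and each sensor alone makes it observable. Yet jamming the two links alternately makes the initial state $(1,0)^\top$ indistinguishable from zero.

## 7. Conclusion

This paper characterized decentralized stabilizability of known continuous-time linear plants under jamming and falsification of feedback links, for deterministic controllers and bounds uniform over attacks. One cut condition governs both fixed and arbitrarily moving attacks (Theorem 4.1). For almost every realization, the structural criterion of [1] guarantees a single controller that tolerates moving failures without knowing them (Corollary 6.1). Falsification imposes a further cost at every station, and linear controllers can fail even against jamming alone (Proposition 6.2).

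The construction uses a very large number of short signaling intervals, and the constant $c$ in (2) is correspondingly large. Determining the gain and bandwidth that are actually necessary, and finding the discrete-time characterization, remain open.
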